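# The Implicit Bias of Regularized Large Neighborhood Search on Random Realizable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized large neighborhood search (RLNS) trains a combinatorial layer with local oracles only. Its number of iterations $K$ is meant to interpolate between local learning ($K=1$) and global learning ($K=\infty$). We determine how much of this interpolation survives prolonged training. We consider a linear model, $n$ Gaussian examples labeled by a linear teacher, and stochastic gradient descent with a constant step size and $K_t$ iterations at step $t$. The feasible set and parameter dimension are fixed, and $t\to\infty$ before $n\to\infty$.

For every 0/1 feasible set and every irreducible, state-independent selection scheme, with high probability, all schedules $K_t\le t^{o(n)}$ converge to exactly the same direction as $K=1$. This holds under entropic regularization and under Gaussian perturbations. In the entropic case the order of the exponent is sharp: $K_t\ge t^{\omega(n)}$ gives the maximum likelihood direction. Under Gaussian perturbations, long chains can be harmful. On a generalized assignment instance, $K=1$ and global learning both have test error of order $1/n$, while $K=\infty$ has test error of order $1/\sqrt n$.

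## 1 Introduction

A combinatorial layer turns a vector of predicted scores into a feasible decision,

$$\theta\longmapsto \hat y(\theta)\triangleq\arg\max_{y\in\mathcal Y}\langle\theta,y\rangle,\qquad \mathcal Y\subseteq\{0,1\}^d. \tag{1}$$

Training it with a Fenchel-Young loss (Blondel et al., 2020; Berthet et al., 2020) calls for a global oracle at every step. Vivier-Ardisson et al. (2026) replace this oracle by $K$ iterations of RLNS, a Markov chain that resamples one block of variables at a time. A single iteration from the label gives an unbiased gradient of a local loss, which is a pseudolikelihood under entropic regularization. As $K\to\infty$ at fixed scores, entropic RLNS gives the likelihood gradient. Perturbed RLNS retains a stationary bias, but in their experiments it also approaches global learning as $K$ grows.

The scores are not fixed during training, however. When the labels are optimal solutions that the model can fit, the weights diverge and the chain slows down. It is then unclear which predictor an intermediate $K$ learns, and whether the stationary bias has any statistical cost.

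We answer both questions for linear models with Gaussian features and noiseless labels, in the limit of long training and many examples (Table 1). Our contributions are as follows.

- In Section 3.2, we prove a lower bound on the number of iterations needed to change the learned direction at all. Every schedule $K_t\le t^{o(n)}$ has the same limit as $K=1$, for both regularizers.
- In Section 3.3, we compare this limit with that of global learning. The two coincide if the neighborhoods have no spurious local optima. Otherwise, with probability bounded away from zero, the global training loss tends to infinity.
- In Section 4.1, we prove a matching upper bound for entropic RLNS. The transition from pseudolikelihood to maximum likelihood occurs at $K_t=t^{\Theta(n)}$.
- In Section 4.2, we give an instance on which perturbed RLNS with $K=\infty$ needs quadratically more examples than with $K=1$.

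Notation and all proofs are in the appendix.

**Table 1.** Limiting direction and test error in the model of Section 3.1.

| Method | Iterations at step $t$ | Direction | Test error |
|---|---|---|---|
| Global Fenchel-Young learning | global oracle | global max-margin | $\Theta_P(1/n)$ |
| Entropic or perturbed RLNS | $1\le K_t\le t^{o(n)}$ | local max-margin | $\Theta_P(1/n)$ |
| Entropic RLNS | $t^{\omega(n)}\le K_t\le\infty$ | global max-margin | $\Theta_P(1/n)$ |
| Perturbed RLNS on instance (3) | $e^{\omega(t^2)}\le K_t\le\infty$ | neither | $\Theta_P(1/\sqrt n)$ |

## 2 Background and related work

**Regularized LNS.** Let $|\mathcal Y|\ge2$. A *selection scheme* is a distribution $\nu$ on subsets of $[d]$. From a solution $y$, one RLNS iteration draws $S\sim\nu$ and moves within the neighborhood $\{z\in\mathcal Y: z_{[S]}=y_{[S]}\}$.

- *Entropic* RLNS picks $z$ with probability proportional to $\exp(\langle\theta,z\rangle/\gamma)$.
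- *Perturbed* RLNS picks the maximizer of $\langle\theta+\varepsilon Z,z\rangle$. We take a fresh $Z\sim\mathcal N(0,I)$ at each iteration.

We write $y\sim z$ when $y\ne z$ and $y_{[S]}=z_{[S]}$ for some $S\in\operatorname{supp}\nu$. We assume that the scheme is *irreducible*, meaning that this graph is connected. The transition kernel $P_\theta$ then has a unique stationary law $\pi_\theta$. In the entropic case, $P_\theta$ is reversible and $\pi_\theta(y)\propto\exp(\langle\theta,y\rangle/\gamma)$ (Vivier-Ardisson et al., 2026, Proposition 1 and its proof).

**Contrastive divergence.** Entropic RLNS is a form of contrastive divergence (Hinton, 2002), whose link with pseudolikelihood is due to Hyvärinen (2006) and Asuncion et al. (2010). Jiang et al. (2018) and Glaser et al. (2024) prove that a fixed chain length suffices for estimation on a compact parameter set with uniform mixing. Domke (2015) enforces fast mixing by projection. Vivier-Ardisson et al. (2025) prove convergence for local search layers when the loss has a finite minimizer. These results do not cover diverging weights. The possibility that short chains learn only local structure is discussed heuristically by Osindero (2020), and Süleymanoğlu (2026) studies the freezing of such chains as weights grow.

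**Implicit bias.** On separable data, gradient descent on the logistic loss converges in direction to the max-margin separator (Soudry et al., 2018). This extends to stochastic gradients with a constant step size (Nacson et al., 2019a), and other loss tails have also been studied (Nacson et al., 2019b). We borrow from this work the comparison of the iterates with a growing multiple of the separator. We combine it with the perceptron argument of Novikoff (1962), since we have no objective that RLNS descends when $1<K<\infty$.

**Local margins.** Sontag et al. (2010) and Samdani and Roth (2012) train structured predictors by separating each label from nearby solutions only, and give conditions under which this suffices. The limit that we identify is an estimator of their type. What is new is that chains designed to look beyond the neighbors of the label select it exactly.

## 3 The long-run behavior of RLNS training

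### 3.1 Setting

Fix $\mathcal Y$, $\nu$, a dimension $p\ge2$ and a unit vector $w^\star\in\mathbb R^p$. The features $X_1,\dots,X_n\in\mathbb R^{d\times p}$ have independent standard Gaussian entries, and the labels are $y_i\triangleq\hat y(X_iw^\star)$. The test error of $w$ is

$$\operatorname{err}(w)\triangleq\mathbb P_X\big(\hat y(Xw)\neq\hat y(Xw^\star)\big).$$

**Definition 1 (Training with RLNS).** Fix $w_1\in\mathbb R^p$, a step size $\eta>0$ and a deterministic *schedule* $K_t\in\{1,2,\dots,\infty\}$. At step $t$, draw $i_t$ uniformly from $[n]$ and run RLNS with scores $X_{i_t}w_t$ from $y^{(0)}=y_{i_t}$. Then set

$$w_{t+1}=w_t+\eta X_{i_t}^\top\Big(y_{i_t}-\frac1{K_t}\sum_{k=1}^{K_t}y^{(k)}\Big). \tag{2}$$

When $K_t=\infty$, the average is replaced by the stationary mean.

Rescaling $w$ and $\eta$ absorbs the temperature, so we set $\gamma=1$ and $\varepsilon=1/\sqrt2$. We treat the two regularizers together by letting $r=1$ in the entropic case and $r=2$ in the perturbed case, and putting

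$$\sigma_t\triangleq(\log t)^{1/r},\qquad c(y,z)\triangleq\|y-z\|^{r-1}\quad(y\neq z).$$

**Definition 2 (Local and global max-margin solutions).** Let

$$m_{\rm loc}(w)\triangleq\min_{i,\ z\sim y_i}\frac{\langle X_iw,y_i-z\rangle}{c(y_i,z)},\qquad m_{\rm glob}(w)\triangleq\min_{i,\ z\ne y_i}\frac{\langle X_iw,y_i-z\rangle}{c(y_i,z)}.$$

We denote by $w_{\rm loc}$ and $w_{\rm glob}$ the points of least Euclidean norm in $\{m_{\rm loc}\ge1\}$ and $\{m_{\rm glob}\ge1\}$.

Both points exist almost surely, because $m_{\rm glob}(w^\star)>0$.

### 3.2 Short chains and collapse to local learning

**Proposition 1 (Collapse to RLNS-1).** *Let $\alpha_n=o(n)$, and consider entropic or perturbed RLNS. With probability tending to one over the data, the following holds. For every $\eta$, every $w_1$, and every schedule with $K_t\le t^{\alpha_n}$ for all large $t$,*

$$w_t/\sigma_t\longrightarrow w_{\rm loc}\quad\text{almost surely}.$$

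The proof is in Appendix B.1. One event on the data covers all these schedules, including every constant $K$. The conclusion also holds when training starts from a predictor that fits all the labels.

**Why additional iterations have no effect.** The local constraints force the weights into a cone of angle about $1/n$ around the teacher, with norm at least of order $n\sigma_t$. The only examples that still produce updates are those whose two best solutions are nearly tied. On these examples, the third-best solution is far behind. If the runner-up is a neighbor of the label, one iteration already detects it. If it is not, the chain must pass through a much worse solution to reach it, which takes more than $t^{o(n)}$ iterations.

### 3.3 Comparison with global learning

Stochastic gradient descent on the global Fenchel-Young loss is the case of (2) in which no variable is frozen and $K_t=1$. All pairs of solutions are then neighbors, so Proposition 1 shows that global learning converges in direction to $w_{\rm glob}$.

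Call a scheme *edge-complete* if the endpoints of every edge of $\operatorname{conv}(\mathcal Y)$ are neighbors. This is the classical condition for every local optimum of (1) to be global (Papadimitriou and Steiglitz, 1982). It holds for $\kappa$-hot vectors as soon as every pair of coordinates can be freed together.

**Proposition 2 (The two endpoints).** *For either regularizer:*

1. *Both $\operatorname{err}(w_{\rm loc})$ and $\operatorname{err}(w_{\rm glob})$ are $\Theta_P(1/n)$.*
2. *If the scheme is edge-complete, then $w_{\rm loc}=w_{\rm glob}$.*
3. *Otherwise, there is $c_1>0$, depending only on $\mathcal Y$ and $\nu$, such that*
$$\liminf_{n\to\infty}\mathbb P\big(m_{\rm glob}(w_{\rm loc})<0\big)\ge(1-e^{-c_1p})^2.$$

The proof is in Appendix B.2. The global Fenchel-Young loss at $(\theta,y)$ is at least $\max_z\langle\theta,z-y\rangle$. Hence, when the events of Proposition 1 and of part 3 both hold, some training label is mispredicted at all large $t$, and the global training loss diverges. No constant $K$ prevents this, although the infimum of that loss is zero.

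## 4 Learning with long chains

### 4.1 Entropic RLNS and maximum likelihood

Under entropic regularization, the order of the exponent in Proposition 1 cannot be improved.

**Proposition 3 (Recovery of maximum likelihood).** *Let $\alpha_n/n\to\infty$, and consider entropic RLNS. With probability tending to one over the data, the following holds. For every $\eta$, every $w_1$, and every schedule with $t^{\alpha_n}\le K_t\le\infty$ for all large $t$,*

$$w_t/\log t\longrightarrow w_{\rm glob}\quad\text{almost surely}.$$

The proof is in Appendix B.3. Thus the quantity that separates the two learning regimes is $\log K_t/(n\log t)$. In particular, the limits $K\to\infty$ and $t\to\infty$ need not commute, and the exponent required for global learning grows linearly with the number of examples.

### 4.2 Perturbed RLNS and the cost of stationary bias

Consider a generalized assignment problem with two items and two bins. The first bin can hold either item but not both, and only the second item fits in the second bin. Each iteration frees one uniformly chosen bin, as in Vivier-Ardisson et al. (2026, Section 5.2). After dropping the variable that is always zero, this gives

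$$\mathcal Y=\{y\in\{0,1\}^3: y_1+y_2\le1,\ y_2+y_3\le1\},\qquad \nu=\operatorname{Unif}\{\{3\},\{1,2\}\}. \tag{3}$$

This scheme is irreducible. It is not edge-complete, since $010$ and $101$ are the only maximizers for $\theta=(1,2,1)$ and are not neighbors.

**Proposition 4 (Long perturbed chains lose the fast rate).** *Consider perturbed RLNS on (3), with any $\eta$ and $w_1$. Suppose that $K_t=\infty$, or more generally that $\log K_t/t^2\to\infty$. There are vectors $\Xi_n\perp w^\star$, depending only on the data, such that*

$$\limsup_{t\to\infty}\Big\|\sqrt n\Big(\frac{w_t}{\|w_t\|}-w^\star\Big)-\Xi_n\Big\|\longrightarrow0\quad\text{in probability as }n\to\infty,$$

*and $\Xi_n$ converges in law to $\mathcal N(0,\tau^2I_{p-1})$ for some $\tau>0$. Consequently, $\liminf_t\operatorname{err}(w_t)$ and $\limsup_t\operatorname{err}(w_t)$ are both $\Theta_P(1/\sqrt n)$.*

The proof is in Appendix B.4. On the same instance, one iteration gives error $\Theta_P(1/n)$ by Propositions 1 and 2. Removing the mixing error therefore squares the order of the sample size needed for a given accuracy.

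**Source of the slowdown.** On an open set of scores, the stationary law of the perturbed chain concentrates on a suboptimal solution as the scores grow. Such dependence of long-run selection on the noise law is familiar in evolutionary game theory (Blume, 2003; Dokumacı and Sandholm, 2011). Here it means that a constant fraction of correctly predicted examples never stop producing updates. Their sampling fluctuation, of order $1/\sqrt n$, then determines the learned direction.

## Conclusion

For linear models on Gaussian realizable data, RLNS with up to $t^{o(n)}$ iterations learns the same direction as RLNS with one iteration. Entropic RLNS reaches the maximum likelihood direction with $t^{\omega(n)}$ iterations. Perturbed RLNS run to stationarity can have a slower statistical rate than both local and global learning.

**Future work.** We have not described the entropic limit when $\alpha_n/n$ tends to a positive constant. For perturbed RLNS, the schedules between those of Propositions 1 and 4 remain open, as does a classification of the instances with the slow rate.

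**Limitations.** We assume noiseless labels, Gaussian features, a constant step size, no weight decay, and a scheme that does not depend on the current solution. We take $t\to\infty$ before $n\to\infty$, with $\mathcal Y$ and $p$ fixed, and give no rate in $t$. The results are therefore compatible with the finite-time gains from larger $K$ reported by Vivier-Ardisson et al. (2026). Proposition 4 concerns one instance and Gaussian perturbations.

## References

- A. Asuncion, Q. Liu, A. Ihler, P. Smyth. Learning with blocks: composite likelihood and contrastive divergence. *AISTATS*, 2010.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
- M. Blondel, A. Martins, V. Niculae. Learning with Fenchel-Young losses. *JMLR*, 2020.
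- L. Blume. How noise matters. *Games Econ. Behav.*, 2003.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
- E. Dokumacı, W. Sandholm. Large deviations and multinomial probit choice. *J. Econ. Theory*, 2011.
- J. Domke. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *NeurIPS*, 2015.
- D. Freedman. Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.*, 1973.
- P. Glaser, K. H. Huang, A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
- G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Comput.*, 2002.
- A. Hyvärinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Comput.*, 2006.
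- B. Jiang, T.-Y. Wu, Y. Jin, W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.*, 2018.
- M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*, 2019a.
- M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro, D. Soudry. Convergence of gradient descent on separable data. *AISTATS*, 2019b.
- A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.
- S. Osindero. Contrastive topographic models. PhD thesis, posted as arXiv:2011.03535, 2020.
- C. Papadimitriou, K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.
- R. Samdani, D. Roth. Efficient decomposed learning for structured prediction. *ICML*, 2012.
- D. Sontag, O. Meshi, T. Jaakkola, A. Globerson. More data means less inference: a pseudo-max approach to structured learning. *NeurIPS*, 2010.
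- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- G. C. Süleymanoğlu. Thermodynamic regulation of finite-time Gibbs training in energy-based models. arXiv:2603.02525, 2026.
- A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- G. Vivier-Ardisson, M. Blondel, A. Parmentier. Learning with local search MCMC layers. arXiv:2505.14240, 2025.
- G. Vivier-Ardisson, L. Demonet, A. Parmentier, M. Blondel. Regularized large neighborhood search. arXiv:2606.02294, 2026.

# Appendix

## Notation

- $N\triangleq|\mathcal Y|$, and $\nu_0$ is the smallest positive value of $\nu$. Norms are Euclidean for vectors and Frobenius for matrices. Note that $1\le c(y,z)\le\sqrt d$.
- $V_n=\Theta_P(v_n)$ means that $V_n/v_n$ and $v_n/V_n$ are both bounded in probability.
- $J$ is the set of pairs $j=(i,z)$ with $z\ne y_i$, and $J_{\rm loc}$ is the subset with $z\sim y_i$.
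- For $j=(i,z)\in J$, we put $a_j\triangleq X_i^\top(y_i-z)$ and $b_j\triangleq a_j/c(y_i,z)$. We also put $R\triangleq\max_j\|a_j\|$ and $\mu\triangleq\min_j\langle w^\star,a_j\rangle>0$.
- $f_t(i,z)$ is the fraction of the iterates at step $t$ that equal $z$ if $i=i_t$, and zero otherwise. For $K_t=\infty$, the fraction is the stationary probability. We put $F_t\triangleq\sum_{j\in J}f_t(j)\le1$.
- $\bar f_t$ and $\bar F_t$ are the conditional expectations of $f_t$ and $F_t$, given the data and the history before step $t$.

We use the conditional Borel-Cantelli lemma in the following form (see Freedman, 1973). A series of nonnegative adapted variables converges almost surely on the event that the series of their conditional means converges. If the variables lie in $[0,1]$, then on the complementary event the ratio of the two partial sums tends to one almost surely.

## A Auxiliary results

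### A.1 Estimates on the chain

**Lemma 1 (Single moves).** *Let $y\neq z$ and $x\triangleq\langle\theta,y-z\rangle/c(y,z)$. Then $P_\theta(y,z)\le e^{-x_+^r}$. If $y\sim z$, then also*
$$1-P_\theta(y,y)\ge\tfrac{\nu_0}2e^{-(x_++1)^r}.$$

*Proof.* Condition on a neighborhood containing both $y$ and $z$. Only such a neighborhood allows the move, and one is drawn with probability at least $\nu_0$ if $y\sim z$.

In the entropic case, $z$ is chosen with probability at most $\min(1,e^{-x})$. The chain leaves $y$ with probability at least $1/(1+e^x)\ge e^{-x_+}/2$.

In the perturbed case, the event that $z$ beats $y$ is necessary for choosing $z$ and sufficient for leaving $y$. Its probability is
$$Q(x)\triangleq\pi^{-1/2}\int_x^\infty e^{-s^2}ds\in\big[\tfrac12e^{-(x_++1)^2},\,e^{-x_+^2}\big].\qquad\square$$

**Lemma 2 (Occupation).** *Let $G\triangleq\frac1K\sum_{k=1}^KP_\theta^k(y,\cdot)$, with $G=\pi_\theta$ if $K=\infty$.*

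- *(a) $1-G(y)\ge(1-P_\theta(y,y))/2$.*
- *(b) In the entropic case, $G(z)\le e^{-\langle\theta,y-z\rangle}$.*
- *(c) If all self-loops and all moves between neighbors have probability at least $q$, then $d_{\rm TV}(G,\pi_\theta)\le N/(Kq^N)$.*

*Proof.* It suffices to treat finite $K$.

(a) Put $\ell=1-P_\theta(y,y)$, and average the inequality $1-P_\theta^k(y,y)\ge\ell P_\theta^{k-1}(y,y)$ over $k$. Since $P_\theta^0(y,y)\ge P_\theta^K(y,y)$, we get $1-G(y)\ge\ell G(y)$. Hence $1-G(y)\ge\ell/(1+\ell)\ge\ell/2$.

(b) Reversibility gives $\pi_\theta(y)P_\theta^k(y,z)=\pi_\theta(z)P_\theta^k(z,y)\le\pi_\theta(z)$.

(c) All entries of $P_\theta^N$ are at least $q^N$. Thus $d_{\rm TV}(P_\theta^k(y,\cdot),\pi_\theta)\le(1-q^N)^{\lfloor k/N\rfloor}$, and we sum over $k$. $\square$

### A.2 Estimates on the training dynamics

In this subsection the data are fixed. Update (2) reads $w_{t+1}=w_t+\eta\sum_jf_t(j)a_j$. Since $\|\sum_jf_t(j)a_j\|^2\le R^2F_t$, every $v\in\mathbb R^p$ satisfies

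$$\|w_{t+1}-v\|^2\le\|w_t-v\|^2+2\eta\sum_jf_t(j)\big(\langle a_j,w_t-v\rangle+\eta R^2/2\big). \tag{4}$$

Taking inner products with the teacher also gives

$$\eta\mu\sum_{s\le t}F_s\le\langle w^\star,w_{t+1}-w_1\rangle. \tag{5}$$

**Lemma 3 (Growth of the weights).** *Suppose that RLNS is entropic, or that $K_t\le t^\alpha$ for some $\alpha\ge0$ and all large $t$. Almost surely, $\|w_t\|=O(\sigma_t)$ and $\sum_{s\le t}\bar F_s=O(\sigma_t)$. In the entropic case, $\limsup_t\|w_t\|/\log t\le4/\mu$.*

*Proof.* We first find a constant $C$ such that, almost surely,

$$\sum_t\sum_jf_t(j)\big(\langle a_j,w_t\rangle-C\sigma_t\big)_+<\infty. \tag{6}$$

In the entropic case, take $C=2$. By Lemma 2(b), the conditional mean of the $t$-th term is at most $N\sup_xe^{-x}(x-2\log t)_+\le Nt^{-2}$.

In the perturbed case, put $A=\sqrt{d(\alpha+2)}$. By Lemma 1, the probability that some move at step $t$ lowers the score by more than $A\sigma_t$ is at most $NK_tt^{-\alpha-2}\le Nt^{-2}$. Almost surely this happens for finitely many $t$. Erasing loops shows that each visited solution is reached from the label through fewer than $N$ of the moves made. So (6) holds with $C=NA$.

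Now sum (4) with $v=0$, and use (5) and (6):

$$\|w_{t+1}\|^2\le O(1)+(2C\sigma_t+\eta R^2)\big(\|w_{t+1}\|+\|w_1\|\big)/\mu.$$

Therefore $\limsup_t\|w_t\|/\sigma_t\le2C/\mu$. By (5), $\sum_{s\le t}F_s=O(\sigma_t)$, and conditional Borel-Cantelli transfers this bound to $\sum_{s\le t}\bar F_s$. $\square$

The next lemma identifies the limit from two properties. Violated constraints must produce frequent updates, and irrelevant constraints must produce rare ones.

**Lemma 4 (Convergence criterion).** *Let $\emptyset\ne J_0\subseteq J$, let $m(w)\triangleq\min_{j\in J_0}\langle w,b_j\rangle$, and let $\hat w$ be the point of least norm in $\{m\ge1\}$. Assume the hypothesis of Lemma 3. Assume also that, for every $\delta\in(0,1/4]$, the following hold almost surely for all large $t$.*

- *(i) If $m(w_t)<(1-\delta)\sigma_t$, then $\bar F_t\ge t^{-1+\delta/2}$.*
- *(ii) If $m(w_t)\ge\sigma_t/2$, then $\bar f_t(j)\le t^{-1-\delta/2}$ for each $j$ such that $j\notin J_0$ or $\langle w_t,b_j\rangle>(1+\delta)\sigma_t$.*

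*Then $w_t/\sigma_t\to\hat w$ almost surely. Condition (i) always holds for $J_0=J_{\rm loc}$.*

*Proof.* For the last claim, suppose that $m_{\rm loc}(w_t)<(1-\delta)\sigma_t$. Lemmas 1 and 2(a) give

$$\bar F_t\ge\frac{\nu_0}{4n}\exp\big(-((1-\delta)\sigma_t+1)^r\big)\ge t^{-1+\delta-o(1)}.$$

For the main claim, we work on an almost sure event on which the statements below hold for all rational $\delta$. Choose $B$ with $\|w_t\|\le B\sigma_t$ for $t\ge2$. Call $t$ *good* if $m(w_t)\ge\sigma_t/2$. For good $t$, let $e_t$ be the sum of $f_t(j)$ over the pairs described in (ii), and let $e_t=0$ otherwise. By (ii) and conditional Borel-Cantelli, $\sum_t\sigma_te_t<\infty$.

Suppose that $t$ is good and that $m(v)\ge(1+\delta)\sigma_t+\eta R^2/2$. Each pair not counted in $e_t$ then contributes a nonpositive term to (4). Hence

$$\|w_{t+1}-v\|^2\le\|w_t-v\|^2+2\eta e_t\big(R\|w_t-v\|+\eta R^2/2\big). \tag{7}$$

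**Step 1: the margin reaches $\sigma_t$ and stays there.** Take $\delta\le\min\{1/4,1/(8BR)\}$ and $T$ large. Some $s\in[T,2T]$ has $m(w_s)\ge(1-\delta)\sigma_s$. Otherwise (i) would give $\sum_{t\le2T}\bar F_t\ge T^{\delta/2}/2$, contradicting Lemma 3.

Set $v=(1+4\delta)w_s$. Since $\sigma_{4T}/\sigma_T\to1$,

$$m(v)\ge(1+2\delta)\sigma_s\ge(1+\delta)\sigma_{4T}+\eta R^2/2.$$

Suppose that $s,\dots,t-1$ are good, with $t\le4T$. We sum (7) over these times. We have $\|w_u-v\|\le3B\sigma_u$ for $u\ge s$, and $\sum_{u\ge T}\sigma_ue_u\to0$. So for large $T$,

$$\|w_t-v\|\le\|w_s-v\|+1\le4\delta B\sigma_t+1.$$

As $m$ is $R$-Lipschitz, it follows that $m(w_t)\ge(1-4\delta BR)\sigma_t\ge\sigma_t/2$. By induction, this holds for every $t\in[s,4T]$, and in particular on $[2T,4T]$. Since $T$ is any large integer and $\delta$ is arbitrarily small, all large times are good and

$$\liminf_tm(w_t)/\sigma_t\ge1. \tag{8}$$

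**Step 2: identification of the limit.** Let $\rho_t=(1+2\delta)\sigma_t$ and $D_t=\|w_t-\rho_t\hat w\|^2$. For large $t$, inequality (7) applies to $v=\rho_t\hat w$ and gives

$$D_{t+1}\le D_t+O(\sigma_te_t)+(\rho_{t+1}-\rho_t)\big[(\rho_t+\rho_{t+1})\|\hat w\|^2-2\langle\hat w,w_{t+1}\rangle\big].$$

Since $\hat w$ is the projection of $0$ on $\{m\ge1\}$, every $u$ in this set satisfies $\langle\hat w,u\rangle\ge\|\hat w\|^2$. By (8), $\langle\hat w,w_{t+1}\rangle\ge(1-\delta)\sigma_{t+1}\|\hat w\|^2$ for large $t$. The bracket is then at most $6\delta\sigma_{t+1}\|\hat w\|^2$. Summing yields

$$D_t\le O(1)+6\delta\sigma_t\rho_t\|\hat w\|^2.$$

Divide by $\sigma_t^2$, let $t\to\infty$, and then let $\delta\to0$. $\square$

### A.3 Geometry of the random data

Write $w=w_\parallel w^\star+w_\perp$ with $w_\perp\perp w^\star$, and put

$$\theta_i\triangleq X_iw^\star,\qquad W_i\triangleq X_i(I-w^\star w^{\star\top}),\qquad\Delta_i(z)\triangleq\langle\theta_i,y_i-z\rangle,\qquad\zeta_i\triangleq1+\sqrt d\,\|W_i\|.$$

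The vector $\theta_i$ is standard Gaussian and independent of $W_i$. For all $z,z'\in\mathcal Y$,

$$\langle X_iw,z-z'\rangle\ge w_\parallel\big(\Delta_i(z')-\Delta_i(z)\big)-\zeta_i\|w_\perp\|. \tag{9}$$

For each edge $[y,z]$ of $\operatorname{conv}(\mathcal Y)$, choose a score vector whose only maximizers are $y$ and $z$. Let $U_{yz}$ be a ball centered at this vector, on which both $y$ and $z$ beat every other solution by at least some $g>0$. The balls of distinct edges are disjoint. Since the Gaussian density is bounded below on them, there is $c_0>0$, depending only on $\mathcal Y$, with

$$\mathbb P\big(\theta_i\in U_{yz},\ 0<\langle\theta_i,y-z\rangle\le\ell\big)\ge c_0\ell\qquad(0<\ell\le1). \tag{10}$$

Parts (b) and (c) below are winner-gap estimates in the style of Beier and Vöcking (2006).

**Lemma 5 (Near ties).** *Let $\omega,\ell,\ell'$ be positive deterministic sequences with $\omega\to\infty$, $\omega=o(n)$ and $n\ell\ell'\to0$. With probability tending to one:*

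- *(a) Every $w$ with $m_{\rm loc}(w)>0$ satisfies $m_{\rm loc}(w)+\|w_\perp\|\le(\omega/n)w_\parallel$.*
- *(b) $\mu\ge1/(\omega n)$.*
- *(c) No example has distinct $z,z'\ne y_i$ with $\Delta_i(z)\le\ell\zeta_i$ and $\Delta_i(z')\le\ell'\zeta_i$.*
- *(d) If $\Delta_i(z)\le5\omega\zeta_i/n$ for some $z\ne y_i$, then $\|X_i\|\le\omega$.*

*Proof.* (a) Because $\mathcal Y\subseteq\{0,1\}^d$, each neighborhood is the vertex set of a face of $\operatorname{conv}(\mathcal Y)$. Some neighborhood has at least two elements, so some edge $[y,z]$ has $y\sim z$.

Consider the examples with $\theta_i\in U_{yz}$, $y_i=y$ and $\Delta_i(z)\le\omega/n$. By (10), their number tends to infinity in probability. Given all the $\theta_i$, their vectors $W_i^\top(y-z)$ are i.i.d. nondegenerate Gaussians on $(w^\star)^\perp$. With probability tending to one, the convex hull of these vectors contains the unit ball of that space. For any $w$, one of these examples then has $\langle W_iw_\perp,y-z\rangle\le-\|w_\perp\|$. If $m_{\rm loc}(w)>0$, this gives

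$$m_{\rm loc}(w)\le\langle X_iw,y-z\rangle\le w_\parallel\Delta_i(z)-\|w_\perp\|.$$

Thus $w_\parallel>0$, and (a) follows.

(b) For fixed $y\ne z$, the variable $\langle\theta_i,y-z\rangle$ is Gaussian with variance at least one. A union bound gives failure probability at most $N^2/\omega$.

(c) Three distinct 0/1 vectors are never collinear. Hence $(\langle\theta_i,y-z\rangle,\langle\theta_i,y-z'\rangle)$ has a bounded density for distinct $y,z,z'$. Conditioning on $W_i$ and taking a union bound gives failure probability $O(n\ell\ell'\,\mathbb E\zeta_1^2)$.

(d) Fix $y\ne z$, and integrate first over the component $x$ of $\theta_i$ along $y-z$. Since $(1+x^2)e^{-x^2/2}$ is bounded,

$$\mathbb E\big[\|X_i\|^2\,\mathbf 1\{|\langle\theta_i,y-z\rangle|\le5\omega\zeta_i/n\}\big]=O(\omega/n).$$

Markov's inequality and a union bound give failure probability $O(1/\omega)$. $\square$

On the event in (a), if $m_{\rm loc}(w_t)\ge\sigma_t/2>0$, then $(w_t)_\parallel\ge n\sigma_t/(2\omega)$ and $\|(w_t)_\perp\|\le(\omega/n)(w_t)_\parallel$. So (9) gives, for every $A>0$,

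$$\Delta_i(z')-\Delta_i(z)\ge(2A+1)\omega\zeta_i/n\quad\Longrightarrow\quad\langle X_iw_t,z-z'\rangle\ge A\sigma_t. \tag{11}$$

**Lemma 6 (Test error and angle).** *If $w$ makes an angle $\varphi\le\pi/2$ with $w^\star$, then $\varphi/(2\pi)\le\operatorname{err}(w)\le N^2\varphi/(2\pi)$.*

*Proof.* The error is a function $E(\varphi)$ of the angle. Each pair of solutions is ranked differently by $w$ and $w^\star$ with probability $\varphi/\pi$, which gives the upper bound.

Expanding the indicators of $\{\hat y=y\}$ in Hermite polynomials shows that $1-E(\varphi)$ is a power series in $\cos\varphi$ with nonnegative coefficients. So $E$ is nondecreasing on $[0,\pi/2]$. Moreover $E(\pi)=1$, and cutting a half circle into $k$ equal arcs gives $1\le kE(\pi/k)$. Take $k=\lceil\pi/\varphi\rceil$. $\square$

## B Proofs

### B.1 Proof of Proposition 1 (Collapse to RLNS-1)

We may assume that $\alpha=\alpha_n\ge1$. Choose $\omega\to\infty$ with $\alpha\omega^2/n\to0$. By Lemma 4, it suffices to check condition (ii) for $J_0=J_{\rm loc}$. We do so on the events of Lemma 5(a) and (c), which do not depend on $\eta$, $w_1$ or the schedule. Let $t$ be large, with $m_{\rm loc}(w_t)\ge\sigma_t/2$.

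**Entropic case.** Take $\ell=5\omega/n$ and $\ell'=(2\alpha+5)\omega/n$, so that $n\ell\ell'\to0$. If $\langle w_t,b_j\rangle>(1+\delta)\log t$, then Lemma 2(b) gives $\bar f_t(j)\le t^{-1-\delta}$.

It remains to treat $j=(i,z)\notin J_{\rm loc}$ with $\langle w_t,b_j\rangle\le(1+\delta)\log t$. By (11) with $A=2$, we have $\Delta_i(z)\le\ell\zeta_i$. Every neighbor $z'$ of $y_i$ differs from $z$, so Lemma 5(c) gives $\Delta_i(z')>\ell'\zeta_i$. By (11) with $A=\alpha+2$,

$$\langle X_iw_t,y_i-z'\rangle\ge(\alpha+2)\log t\qquad\text{for all }z'\sim y_i.$$

By Lemma 1, the chain leaves $y_i$ during step $t$ with probability at most $NK_tt^{-\alpha-2}$. Hence $\bar f_t(j)\le Nt^{-2}$.

**Perturbed case.** Take $A=\sqrt{d(\alpha+2)}$, $\ell=(2A+1)\omega/n$ and $\ell'=2\ell$. Again $n\ell\ell'\to0$. Let

$$\mathcal D_i\triangleq\{z:\Delta_i(z)\le\ell\zeta_i\}.$$

By Lemma 5(c), either $\mathcal D_i=\{y_i\}$, or $\mathcal D_i=\{y_i,z_i\}$ and all other solutions have $\Delta_i>2\ell\zeta_i$. In both cases, $\Delta_i(z')-\Delta_i(z)\ge\ell\zeta_i$ for $z\in\mathcal D_i$ and $z'\notin\mathcal D_i$. By (11) and Lemma 1, each move out of $\mathcal D_i$ has probability at most $t^{-\alpha-2}$. The chain therefore leaves $\mathcal D_i$ during step $t$ with probability at most $Nt^{-2}$.

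This proves (ii) for $z\notin\mathcal D_i$. It also proves (ii) for $z_i$ if $z_i\not\sim y_i$, since the chain must then leave $\mathcal D_i$ to reach $z_i$.

Finally, suppose that $z_i\sim y_i$ and $\langle w_t,b_{(i,z_i)}\rangle>(1+\delta)\sigma_t$. Let $q_k$ be the probability that the $k$-th iterate is $z_i$ and that the chain has not yet left $\mathcal D_i$. Applying Lemma 1 at $y_i$ and at $z_i$ gives

$$q_0=0,\qquad q_k\le t^{-1-\delta}+\Big(1-\frac{\nu_0}{2e}\Big)q_{k-1}.$$

Thus $\bar f_t(i,z_i)\le(2e/\nu_0)t^{-1-\delta}+Nt^{-2}$, which proves (ii). $\square$

### B.2 Proof of Proposition 2 (The two endpoints)

**Part 1.** Let $\varphi$ be the angle between $w^\star$ and either $w_{\rm loc}$ or $w_{\rm glob}$. Lemma 5(a) holds for arbitrarily slowly growing $\omega$, so $\varphi=O_P(1/n)$.

By rotation invariance, the law of $\varphi$ does not depend on $w^\star$. We may therefore draw $w^\star$ uniformly on the sphere, independently of the features. Given the features, the labels are constant on each cell of an arrangement of at most $M=nN^2$ hyperplanes through the origin, and so is the max-margin solution. For $M\ge p$, the number of cells is at most (Cover, 1965)

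$$2\sum_{k<p}\binom{M-1}k\le2\Big(\frac{eM}{p-1}\Big)^{p-1}.$$

A spherical cap of angular radius $\beta\le\pi/2$ has normalized measure at most $(\sin\beta)^{p-1}/2$. Hence

$$\mathbb P(\varphi\le\beta)\le\Big(\frac{enN^2\beta}{p-1}\Big)^{p-1}. \tag{12}$$

So $\varphi=\Theta_P(1/n)$, and Lemma 6 concludes.

**Part 2.** For $z\ne y_i$, write $y_i-z=\sum_k\lambda_k(y_i-z_k)$, where $\lambda_k\ge0$ and each $[y_i,z_k]$ is an edge of $\operatorname{conv}(\mathcal Y)$. The quantity $c(y,z)$ is a norm of $y-z$, namely $\ell_\infty$ for $r=1$ and $\ell_2$ for $r=2$. If $m_{\rm loc}(w)\ge1$, edge-completeness and the triangle inequality give

$$\langle X_iw,y_i-z\rangle\ge\sum_k\lambda_kc(y_i,z_k)\ge c(y_i,z).$$

Thus $\{m_{\rm loc}\ge1\}=\{m_{\rm glob}\ge1\}$.

**Part 3.** Let $[y,z]$ be an edge with $y\not\sim z$. Put $U=U_{yz}$ and $I_U=\{i:\theta_i\in U\}$. Let $w'$ be the local max-margin solution of the examples outside $I_U$.

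We first show that $w'=w_{\rm loc}$ with probability tending to one. The proof of Lemma 5(a) uses only examples in a ball disjoint from $U$, so it applies to $w'$. With $\omega=\log n$, it gives

$$w'_\parallel\ge n/\log n,\qquad\|w'_\perp\|\le w'_\parallel(\log n)/n.$$

Also $\max_i\zeta_i\le\log n$ with probability tending to one. For $i\in I_U$, every neighbor $z'$ of $y_i$ lies outside $\{y,z\}$, so $\Delta_i(z')\ge g$. By (9), for large $n$,

$$\langle X_iw',y_i-z'\rangle\ge w'_\parallel\big(g-(\log n)^2/n\big)\ge\sqrt d.$$

So $w'$ satisfies all the local constraints, and equals $w_{\rm loc}$.

Now take $\beta=(p-1)/(e^2nN^2)$, and let $u=\mathbb P(\theta_1\in U)$. By (12) and the law of large numbers, with probability at least $1-e^{-(p-1)}-o(1)$,

$$w'_\parallel>0,\qquad\|w'_\perp\|\ge\beta w'_\parallel,\qquad|I_U|\ge nu/2.$$

This event is determined by $I_U$ and the examples outside $I_U$, on which we condition. An example $i\in I_U$ has $\langle X_iw',y_i-z\rangle<0$ whenever

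$$0<\langle\theta_i,y-z\rangle\le\beta\quad\text{and}\quad\langle W_iw'_\perp,y-z\rangle<-\|w'_\perp\|.$$

These events are conditionally independent across $i\in I_U$. By (10), each has probability at least $c_0\beta\,\Phi(-1)/u$, where $\Phi$ is the standard normal distribution function. At least one of them occurs with probability at least $1-\exp(-c_0\Phi(-1)n\beta/2)$. Since $n\beta\ge p/(2e^2N^2)$, the claim follows. $\square$

### B.3 Proof of Proposition 3 (Recovery of maximum likelihood)

Choose $\omega\to\infty$ with $\omega=o(n)$ and $\omega^2n/\alpha_n\to0$. We work on the events of Lemma 5(a), (b) and (d), and apply Lemma 4 with $J_0=J$. Condition (ii) follows from Lemma 2(b).

To check (i), suppose that $\langle X_iw_t,y_i-z\rangle<(1-\delta)\log t$ for some $(i,z)\in J$. If $m_{\rm loc}(w_t)<\frac12\log t$, the last claim of Lemma 4 gives the required bound on $\bar F_t$.

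Otherwise, (11) with $A=2$ gives $\Delta_i(z)\le5\omega\zeta_i/n$, so $\|X_i\|\le\omega$. By Lemmas 3 and 5(b), $\|w_t\|\le5\omega n\log t$ for all large $t$. The scores of any two solutions on example $i$ therefore differ by at most

$$\Lambda\triangleq5\sqrt d\,\omega^2n\log t.$$

Lemma 2(c) applies with $q=\nu_0e^{-\Lambda}/N$. For large $n$, we have $\alpha_n\ge5\sqrt d\,N\omega^2n+3$. So for large $t$, the expected occupation law on example $i$ is within $t^{-2}$ of $\pi_{X_iw_t}$ in total variation. Since $1-\pi_{X_iw_t}(y_i)\ge1/(1+t^{1-\delta})$, we obtain

$$\bar F_t\ge\frac1n\Big(\frac1{1+t^{1-\delta}}-t^{-2}\Big)\ge t^{-1+\delta/2}$$

for all large $t$. $\square$

### B.4 Proof of Proposition 4 (Long perturbed chains lose the fast rate)

In Step 1, subscripts on $\theta$ and $y$ denote coordinates.

**Step 1: the stationary law at large scores.** Let $\mathcal H$ be the union of the planes on which two solutions tie, together with the plane $\theta_2-\theta_1=\sqrt2\,\theta_3$. Put $h(\theta)\triangleq\min\{\theta_2,(\theta_2-\theta_1)/\sqrt2\}$. For $\theta\notin\mathcal H$, define

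$$\tilde y(\theta)\triangleq\begin{cases}\hat y(\theta)&\text{if }\theta_3<0,\\(0,1,0)&\text{if }0<\theta_3<h(\theta),\\(\mathbf 1\{\theta_1>0\},0,1)&\text{otherwise.}\end{cases}$$

Set $\tilde y=0$ on $\mathcal H$. This map is constant on each component of $\mathbb R^3\setminus\mathcal H$. We claim that

$$\pi_{\beta\theta}\big(\tilde y(\theta)\big)\to1\quad\text{as }\beta\to\infty,\text{ uniformly on compact subsets of }\mathbb R^3\setminus\mathcal H. \tag{13}$$

On a compact subset of one component, $P_{\beta\theta}$ converges uniformly to the kernel of unperturbed LNS, whose moves strictly increase the score. So $\pi_{\beta\theta}$ concentrates, uniformly, on local optima.

If $\theta_3<0$, a local optimum has $y_3=0$ and is the best of $000$, $100$ and $010$. It is therefore unique and equals $\hat y(\theta)$. If $\theta_3>0$, the local optima are $(\mathbf 1\{\theta_1>0\},0,1)$ and, when $h(\theta)>0$, also $010$.

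It remains to compare these two when $\theta_3>0$ and $h(\theta)>0$. Let $a$ be the probability that $010$ wins the neighborhood $\{000,100,010\}$. Let $b$ be the probability that the perturbed third score is positive. The pair $(y_2,y_3)$ follows a birth-and-death chain on the path $10-00-01$, and detailed balance gives

$$\frac{\pi_{\beta\theta}(y_2=1)}{\pi_{\beta\theta}(y_3=1)}=\frac{a(1-b)}{(1-a)b}.$$

With $Q$ as in Lemma 1, we have $1-b=Q(\beta\theta_3)$ and $Q(\beta h(\theta))\le1-a\le2Q(\beta h(\theta))$. The ratio tends to infinity if $h(\theta)>\theta_3$ and to zero if $h(\theta)<\theta_3$, uniformly on compact sets. This proves (13).

For $\theta\sim\mathcal N(0,I_3)$, put

$$\Gamma\triangleq\mathbb E\langle\theta,\hat y(\theta)\rangle,\qquad\tilde\Gamma\triangleq\mathbb E\langle\theta,\tilde y(\theta)\rangle,\qquad\tau^2\triangleq\mathbb E\|\hat y(\theta)-\tilde y(\theta)\|^2/\Gamma^2.$$

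Almost everywhere on the nonempty open set $\{\theta_1>0,\ 0<\theta_3<\theta_2-\theta_1<\sqrt2\,\theta_3\}$, we have $\hat y=010$ and $\tilde y=101$. Moreover, $\langle\theta,\tilde y(\theta)\rangle\ge0$ everywhere. Hence $\Gamma>\tilde\Gamma\ge0$ and $\tau>0$.

**Step 2: the empirical drift.** For a unit vector $u$, the matrix $X(I-uu^\top)$ is centered and independent of $Xu$. Therefore $\mathbb E[X^\top\tilde y(Xu)]=\tilde\Gamma u$, and likewise $\mathbb E[X^\top\hat y(Xw^\star)]=\Gamma w^\star$. We can thus write

$$H_n(u)\triangleq\frac1n\sum_{i=1}^nX_i^\top\big(y_i-\tilde y(X_iu)\big)=\Gamma w^\star-\tilde\Gamma u+\frac{\mathbb G_n(u)}{\sqrt n},$$

where $\mathbb G_n$ is a centered empirical process.

We use the following standard fact (van der Vaart and Wellner, 1996, Sections 2.5–2.6). If $f$ is square integrable and $C$ ranges over intersections of a bounded number of half-spaces in a Euclidean space, then the functions $f\mathbf 1_C$ form a Donsker class. Each coordinate of $X^\top\tilde y(Xu)$ is a finite sum of such functions, and is continuous in $u$ in $L^2$ by dominated convergence. Tightness and asymptotic equicontinuity give

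$$\sup_{\|u\|=1}\|\mathbb G_n(u)\|=O_P(1),\qquad\sup_{\|u\|=1,\ \|u-w^\star\|\le n^{-1/4}}\|\mathbb G_n(u)-\mathbb G_n(w^\star)\|=o_P(1). \tag{14}$$

Define

$$\Xi_n\triangleq\frac{\mathbb G_n(w^\star)_\perp}\Gamma=\frac1{\Gamma\sqrt n}\sum_{i=1}^nW_i^\top\big(y_i-\tilde y(X_iw^\star)\big).$$

By the central limit theorem, $\Xi_n$ converges in law to $\mathcal N(0,\tau^2I_{p-1})$.

**Step 3: the drift of training.** Fix the data. Almost surely $\sum_tF_t=\infty$. Otherwise $w_t$ would converge, Lemmas 1 and 2(a) would bound $\bar F_t$ away from zero, and conditional Borel-Cantelli would give a contradiction. By (5), $\|w_t\|\to\infty$. The updates are bounded, so also $\|w_t\|=O(t)$.

A solution $z$ wins any neighborhood containing it when the perturbed scores have the signs of $2z-\mathbf 1$. At step $t$, this event has probability at least $e^{-O(t^2)}$. By Lemma 2(c) and the assumption on $K_t$, the expected occupation law is within $o(1)$ of the stationary law on every example.

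Let $\xi$ be the normal of a plane of $\mathcal H$. Almost surely, any $p$ of the vectors $X_i^\top\xi$ are linearly independent. There is then $\delta>0$ such that, for every unit vector $u$, fewer than $p$ examples have $X_iu$ within $\delta$ of this plane. So, for every $u$, all but $O(p)$ of the vectors $X_iu$ lie in one fixed compact subset of $\mathbb R^3\setminus\mathcal H$. Writing $u_t=w_t/\|w_t\|$, we deduce from (13) that

$$\mathbb E[w_{t+1}-w_t\mid\text{past}]=\eta\big(H_n(u_t)+\chi_t\big),\qquad\limsup_t\|\chi_t\|=O\big(\max_i\|X_i\|/n\big).$$

The last bound is $o_P(n^{-1/2})$.

**Step 4: the direction of the weights.** Put $v=\Gamma w^\star+\mathbb G_n(w^\star)/\sqrt n$ and $\hat v=v/\|v\|$. The drift equals $\eta(v-\tilde\Gamma u_t+\psi_t)$, where

$$\psi_t\triangleq\frac{\mathbb G_n(u_t)-\mathbb G_n(w^\star)}{\sqrt n}+\chi_t.$$

By (14), $\Psi\triangleq\limsup_t\|\psi_t\|$ is $O_P(n^{-1/2})$.

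Write $w_t=x_t\hat v+q_t$ with $q_t\perp v$. The strong law for bounded martingale differences gives

$$\liminf_tx_t/t\ge\eta\big(\|v\|-\tilde\Gamma-\Psi\big)\ge\eta(\Gamma-\tilde\Gamma)/2,$$

where the second inequality holds with probability tending to one.

Since $\tilde\Gamma\langle q_t,u_t\rangle\ge0$, we also have

$$\|q_{t+1}\|^2\le\|q_t\|^2+2\eta\|q_t\|\,\|\psi_t\|+M_t+O(1),$$

where the $M_t$ are martingale differences of size $O(t)$. Their partial sums are $o(t^2)$ almost surely. Summing shows that $L\triangleq\limsup_t\|q_t\|/t$ satisfies $L^2\le\eta L\Psi$, so $L\le\eta\Psi$. Therefore, with probability tending to one,

$$\limsup_t\|u_t-\hat v\|\le\limsup_t\frac{\|q_t\|}{x_t}\le\frac{2\Psi}{\Gamma-\tilde\Gamma}. \tag{15}$$

Now $\hat v=w^\star+\Xi_n/\sqrt n+O_P(1/n)$. So (15) implies that, with probability tending to one, $\|u_t-w^\star\|\le n^{-1/4}$ for all large $t$. The second part of (14) then improves the bound on $\Psi$ to $o_P(n^{-1/2})$. Applying (15) once more proves the stated expansion.

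Finally, the limit law of $\Xi_n$ has no atom at zero, so Lemma 6 gives the claim on the test error. $\square$
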